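# The Exact Price of Polynomially Bounded Distributions in Anytime Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

*AdaBoost* is an anytime booster: it is not told what accuracy to reach. With weak hypotheses of advantage $\gamma$, its error after $t$ rounds is at most $e^{-R_0t}$, where $R_0=-\frac12\ln(1-4\gamma^2)$. We determine how much of this exponent a black-box anytime booster can keep when its distributions must be $\varepsilon^{-a-o(1)}$-smooth, where $\varepsilon$ is the error reached so far.

For fixed $\gamma$ and $a>1$, the best exponent is exactly
$$-\ln\left[(\tfrac12+\gamma)^{\theta}(\tfrac12-\gamma)^{1-\theta}+(\tfrac12+\gamma)^{1-\theta}(\tfrac12-\gamma)^{\theta}\right],\qquad \theta=\max\{\tfrac1a,\tfrac12\}.$$
Thus $R_0$ can be kept if and only if $a\ge2$. An optimal booster is obtained by clipping the running score in every round.

If the final hypothesis must be a weighted majority vote, the threshold moves from $2$ to an explicit $a^*(\gamma)\approx1/\gamma$, which *AdaBoost* attains. So *AdaBoost* is as smooth, in the exponent, as any anytime voting booster of the same speed.

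## 1. Introduction

A booster (Schapire, 1990) learns a target $f$ under a distribution $D$ by presenting distributions $D_1,D_2,\dots$ to a weak learner. In round $t$ it receives a hypothesis $h_t$ whose error under $D_t$ is at most $\frac12-\gamma$, and it combines these hypotheses into an accurate one. The error of *AdaBoost* (Freund and Schapire, 1997) after $t$ rounds is at most $e^{-R_0t}$. No black-box booster has a larger exponent (Freund, 1995).

### 1.1 Smooth Boosting

A distribution $D_t$ is *$k$-smooth* if $D_t(x)\le kD(x)$ for all $x$. Smoothness bounds the cost of simulating $D_t$ by filtering examples from $D$. Some weak learners require it, such as the one for DNF used by Jackson (1997).

Bshouty and Gavinsky (2002, Claim 6) showed that *AdaBoost* can violate smoothness by a factor exponential in $1/\gamma$. Their modification, *QuickFilt*, is polynomially smooth and still outputs a weighted majority vote. It gives up two features of the original: it needs the target error in advance, and its bound on the number of rounds is larger by a constant factor. We ask whether a smooth booster can keep both features.

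### 1.2 Boosting Modes: Fixed Accuracy versus Anytime

When the target error $\varepsilon$ is given, Bregman projections provide $1/\varepsilon$-smooth distributions and $O(\gamma^{-2}\log(1/\varepsilon))$ rounds (Kale, 2007; Barak, Hardt and Kale, 2009; see also Naghibi and Pfister, 2014).

An *anytime* booster keeps improving its hypothesis until it is stopped. Since it may be stopped at any accuracy, its smoothness has to be measured against the error already reached. The weighting rules of Domingo and Watanabe (2000), Gavinsky (2003) and Bradley and Schapire (2007) are smooth in this sense, but the round bounds proved for them are polynomial in $1/\varepsilon$. Restarting a fixed-accuracy booster with targets $\varepsilon,\varepsilon^a,\varepsilon^{a^2},\dots$ gives exponential convergence, but loses a constant factor in the exponent. For a given number of rounds, this is a polynomial loss in the error bound.

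### 1.3 Our Results

Informally, an anytime booster has *rate* $R$ if its error decays like $e^{-Rt}$. It has *degree* $a$ if its distributions are about $\varepsilon^{-a}$-smooth until it reaches error $\varepsilon$. We prove the following for every fixed $\gamma\in(0,\frac12)$.

- **Arbitrary combining rules (Theorem 8).** The best rate at degree $a>1$ is the expression in the abstract. It equals $R_0$ exactly when $a\ge2$. For $a\le2$ and small $\gamma$ it is about $4(a-1)R_0/a^2$.
- **Adaptiveness (Corollary 3).** At degree $2$ our algorithm needs neither $\varepsilon$ nor $\gamma$ in advance. Its error is at most $3\prod_i\sqrt{1-4\gamma_i^2}$, where the $\gamma_i$ are the observed advantages. This is *AdaBoost*'s bound up to the factor $3$.
- **Weighted majority votes (Theorems 9 and 10).** Rate $R_0$ is attainable if and only if $a\ge a^*(\gamma)=1/\gamma+1+O(\gamma)$, and *AdaBoost* has degree $a^*(\gamma)$. At any degree $a>1$ the best rate is $(1-1/a)R_0$, up to a factor $1+O(\gamma)$.

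For example, let $\gamma=0.01$. Keeping *AdaBoost*'s rate with a vote requires smoothness about $\varepsilon^{-101}$, while $\varepsilon^{-2}$ is necessary and sufficient in general. As $a^*(\gamma)$ is unbounded, no anytime voting booster has *AdaBoost*'s rate for every $\gamma$ together with smoothness polynomial in $1/\varepsilon$, $1/\gamma$ and the instance length.

The lower bounds are black-box. The weak learner is adversarial, and the final hypothesis sees an instance only through the weak hypotheses.

Our weak learner combines two known ideas. Freund (1995) answers with independent noisy copies of the target. Klivans and Servedio (1999) use the fact that a smooth booster cannot force a weak learner to attend to a small set. We apply the second idea at all scales at once, and analyze the outcome by the change of measure used in hypothesis testing (Chernoff, 1952).

Clipped running sums go back to Page (1954), and Feldman (2010) used them in boosting. The new ingredients of our algorithm are a two-sided potential and a growing clipping level. Alon, Gonen, Hazan and Moran (2021) found a different advantage of general combining rules over votes, for weak hypotheses of bounded VC dimension. Blanc, Hayderi, Koch and Tan (2024) proved lower bounds for smooth boosting that concern sample size.

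## 2. Definitions and Notation

Let $X=\{0,1\}^n$ and $f:X\to\{-1,1\}$. Expectations are over $x\sim D$ unless stated otherwise, and $\operatorname{sign}(0)=1$.

In round $t$, an *anytime booster* chooses $D_t$ and receives $h_t:X\to[-1,1]$ whose *advantage* $\frac12\mathbf E_{D_t}[fh_t]$ is at least $\gamma$. The weak learner's answer may depend on the whole history. The booster then outputs
$$H_t(x)=g_t(h_1(x),\dots,h_t(x))\in\{-1,1\},$$
with any rule $g_t$ of its choice. It is a *voting* booster if always $H_t=\operatorname{sign}(\sum_i\lambda_ih_i-\lambda_0)$. The real numbers $\lambda_i$ may be chosen anew in each round.

As in Section 3 of Bshouty and Gavinsky (2002), the booster may use exact mean values. Our lower bounds even allow it to know $\gamma$, $D$ and $f$.

Write $\varepsilon_t=\Pr_D[H_t\ne f]$ and $\varepsilon_t^*=\min_{i\le t}\varepsilon_i$, with $\varepsilon_0^*=1$. Fix $\gamma$. The booster has *rate* $R$ and *degree* $a$ if for every $\eta>0$ there is a constant $C$ such that, for all $n,D,f,t$ and all weak learners,
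$$\varepsilon_t^*\le Ce^{-(R-\eta)t}\qquad\text{and}\qquad D_{t+1}\text{ is }Cn^C(\varepsilon_t^*)^{-(a+\eta)}\text{-smooth}.$$
Our algorithms do not need the factor $n^C$.

Put $p=\frac12+\gamma$, $q=\frac12-\gamma$ and $\alpha=\frac12\ln(p/q)$. For $\theta\in[0,1]$ define
$$Z_\gamma(\theta)=p^\theta q^{1-\theta}+p^{1-\theta}q^\theta=\cosh(2\theta\alpha)-2\gamma\sinh(2\theta\alpha)=\frac{\cosh((2\theta-1)\alpha)}{\cosh\alpha},\tag{1}$$
and let $\psi_\gamma(\theta)=-\ln Z_\gamma(\theta)$. Then $Z_\gamma(\theta)=Z_\gamma(1-\theta)$, and $\psi_\gamma$ has its unique maximum $R_0=\ln\cosh\alpha$ at $\theta=\frac12$. Finally, let
$$a^*(\gamma)=1+\frac{\alpha}{R_0}=\frac{2\ln(1-2\gamma)}{\ln(1-4\gamma^2)}.$$

By convexity,
$$e^{-cy}\le\cosh c-y\sinh c\qquad\text{for }y\in[-1,1].\tag{2}$$
In particular, if $D_t$ is proportional to $wD$, then
$$\mathbf E[we^{-\alpha fh_t}]\le e^{-R_0}\,\mathbf E[w].\tag{3}$$

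## 3. Providing Polynomial Bounds by Clipping the Score

Fix $a\in(1,2]$ and let $\theta=1/a$. We use the decreasing potential
$$\varphi(z)=\min\{e^{-\theta z},\,e^{-(1-\theta)z}\}.$$
The first term is the minimum for $z\ge0$, and the second for $z<0$. Thus the potential falls quickly on correctly classified points and grows slowly on the others. The symmetry of $Z_\gamma$ lets one step size contract both exponentials by the same factor.

The algorithm is given in Figure 1. Its parameter $\omega\ge1$ balances the weights on the two sides of zero.

> *ClipBoost*$(\theta,\omega)$
>
> 1. **set:** $F_0\equiv0$; $\Pi_0=1$
> 2. **for** $t=1,2,\dots$
> 3. &emsp;**define:** $w_t=\omega\,\varphi(fF_{t-1})$ where $fF_{t-1}\ge0$, and $w_t=\varphi(fF_{t-1})$ elsewhere
> 4. &emsp;**call** the weak learner on $D_t\propto w_tD$, obtaining $h_t$
> 5. &emsp;**choose** $\gamma_t\in[0,\frac12)$, at most the advantage of $h_t$, so that $\zeta_t\le1$, where
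> $$\beta_t=\ln\frac{1+2\gamma_t}{1-2\gamma_t},\qquad \zeta_t=Z_{\gamma_t}(\theta)+2\left|\sinh((1-\theta)\beta_t)-\frac{\sinh(\theta\beta_t)}{\omega}\right|$$
> 6. &emsp;**set:** $\Pi_t=\zeta_t\Pi_{t-1}$; $L_t=\theta^{-1}\ln(t^2/\Pi_t)$
> 7. &emsp;**define:** $F_t=\max\{-L_t,\min\{L_t,\,F_{t-1}+\beta_th_t\}\}$
> 8. &emsp;**output:** $H_t=\operatorname{sign}(F_t)$

Figure 1: The *ClipBoost* algorithm. Line 5 can always be carried out, since $\gamma_t=0$ gives $\zeta_t=1$.

Denote $\Phi_t=\mathbf E[\varphi(fF_t)]$.

**Claim 1** *In every round, $\mathbf E[\varphi(f\cdot(F_{t-1}+\beta_th_t))]\le\zeta_t\Phi_{t-1}$.*

**Proof of Claim 1** Write $z=fF_{t-1}$ and $y=fh_t$. Let $c=\theta$ where $z\ge0$, and $c=1-\theta$ elsewhere. By (1) and (2),
$$\varphi(z+\beta_ty)\le\varphi(z)e^{-c\beta_ty}\le\varphi(z)\left[Z_{\gamma_t}(\theta)-(y-2\gamma_t)\sinh(c\beta_t)\right].$$
Moreover,
$$\varphi(z)\sinh(c\beta_t)=\frac{\sinh(\theta\beta_t)}{\omega}\,w_t+\left(\sinh((1-\theta)\beta_t)-\frac{\sinh(\theta\beta_t)}{\omega}\right)\varphi(z)\mathbf 1_{z<0}.$$
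Substitute this and take expectations, using $\mathbf E[w_t(y-2\gamma_t)]\ge0$ and $|y-2\gamma_t|\le2$. $\blacksquare_{\textit{Claim 1}}$

**Theorem 2** *For every $t\ge1$, ClipBoost satisfies $\varepsilon_t\le3\prod_{i\le t}\zeta_i$, and $D_{t+1}$ is $\omega(3t^2)^{a-1}\varepsilon_t^{-a}$-smooth.*

**Proof of Theorem 2** We have $L_t\ge0$, since $\Pi_t\le1$. Clipping raises the potential of a point only if its margin exceeds $L_t$. Its new potential is then $e^{-\theta L_t}=\Pi_t/t^2$. Claim 1 therefore gives $\Phi_t\le\zeta_t\Phi_{t-1}+\Pi_t/t^2$, and so
$$\frac{\Phi_t}{\Pi_t}\le1+\sum_{i\le t}\frac1{i^2}<3.$$
A misclassified point has potential at least $1$. Hence $\varepsilon_t\le\Phi_t\le3\Pi_t$.

Since $fF_t\ge-L_t$ and $(1-\theta)/\theta=a-1$,
$$w_{t+1}\le\omega e^{(1-\theta)L_t}=\omega(t^2/\Pi_t)^{a-1}\le\omega(3t^2/\varepsilon_t)^{a-1}.$$
Dividing by $\mathbf E[w_{t+1}]\ge\Phi_t\ge\varepsilon_t$ gives the smoothness bound. $\blacksquare_{\textit{Theorem 2}}$

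**Corollary 3**

1. *With $\theta=\frac12$ and $\omega=1$, we have $\varepsilon_t\le3\prod_{i\le t}\sqrt{1-4\gamma_i^2}$, and $D_{t+1}$ is $3t^2\varepsilon_t^{-2}$-smooth.*
2. *With $\gamma_t=\gamma$ and $\omega=\sinh(2\theta\alpha)/\sinh(2(1-\theta)\alpha)$, ClipBoost has rate $\psi_\gamma(1/a)$ and degree $a$.*

**Proof of Corollary 3** In both cases the second term of $\zeta_t$ vanishes. In the second case $\varepsilon_t$ decays exponentially, so $t^{2(a-1)}=O(\varepsilon_t^{-\eta})$ for every $\eta>0$. $\blacksquare_{\textit{Corollary 3}}$

*ClipBoost* can work by filtering. In round $t+1$ it forwards an example with probability $w_{t+1}(x)/(\omega e^{(1-\theta)L_t})$. The expected number of examples drawn per example forwarded is at most the smoothness bound of Theorem 2. In the second case of Corollary 3, no mean value has to be estimated.

## 4. *ClipBoost* Is Optimal

### 4.1 Two Weak Learners

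Choose a dyadic rational $\rho\in(2\gamma,1)$. Let $\ell$ be such that $(1+\rho)/2$ is a multiple of $2^{-\ell}$, and put $m=(\rho-2\gamma)/2$. Constants hidden in this section may depend on $\gamma$ and $\rho$.

For a horizon $T$, let $M=T^2$ and $n=1+M+\ell T$. Let $D$ be uniform and let $f$ be any balanced function. Give each point a *depth* $d(x)\in\{0,\dots,M\}$ so that
$$\Pr[d\ge j\mid f]=2^{-j}\qquad(0\le j\le M).$$
Let $\kappa_t\ge1$ be the least number such that $D_1,\dots,D_t$ are all $\kappa_t$-smooth. A point is *hidden in round $t$* if $2^{d(x)}\ge\kappa_t/m$. Each point is hidden during an initial segment of the rounds, and points of depth $0$ are never hidden.

In round $t\le T$ we define $\xi_t:X\to\{-1,1\}$. Partition $X$ into cells according to $(f,d,\xi_1,\dots,\xi_{t-1})$. In each cell, set $\xi_t=1$ on the fraction $(1+\rho)/2$ of the points that are heaviest under $D_t$, and $\xi_t=-1$ on the rest. This is possible because every cell size is a multiple of $2^{\ell(T-t+1)}$.

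On points that are not hidden, both weak learners answer $h_t=f\xi_t$. On hidden points:

- $WL_1$ answers $h_t=-f\xi_t$, imitating the opposite label;
- $WL_2$ answers $h_t=-f$.

After round $T$, both answer $f$.

**Claim 4** *Both weak learners always have advantage at least $\gamma$. In every run, $f,d,\xi_1,\dots,\xi_T$ are independent under $D$, and $\mathbf E[\xi_t]=\rho$.*

**Proof of Claim 4** Every cell is split in the same proportion, which gives the second statement.

The hidden points form a union of cells. Their $D$-measure is at most $m/\kappa_t$, so their $D_t$-measure is at most $m$. On every other cell, the $D_t$-average of $fh_t=\xi_t$ is at least $\rho$. Hence $\mathbf E_{D_t}[fh_t]\ge(1-m)\rho-m\ge2\gamma$. $\blacksquare_{\textit{Claim 4}}$

Let $I_\rho(v)$ be the relative entropy of a random sign with mean $v$ with respect to one with mean $\rho$:
$$I_\rho(v)=\frac{1+v}2\ln\frac{1+v}{1+\rho}+\frac{1-v}2\ln\frac{1-v}{1-\rho}.$$
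This function decreases on $[-1,\rho]$ and vanishes at $\rho$. For $\mu\in[-\rho,\rho]^t$, let $Q_\mu$ be the product distribution on $\{-1,1\}^t$ with means $\mu_i$. Let $P=Q_{(\rho,\dots,\rho)}$, which is the law of $\xi=(\xi_1,\dots,\xi_t)$.

**Claim 5** *Let $\mu\in[-\rho,\rho]^t$.*

1. *If $Q_\mu(S)\ge c$ for a constant $c>0$, then $P(S)\ge\exp\left(-\sum_iI_\rho(\mu_i)-O(\sqrt t)\right)$.*
2. *For every $\lambda\in\mathbb R^t$, we have $Q_\mu\{\xi:\lambda\cdot\xi\le\lambda\cdot\mu\}\ge(1-\rho^2)/16$.*

**Proof of Claim 5** Under $Q_\mu$, the variable $\Lambda=\ln(Q_\mu(\xi)/P(\xi))$ is a sum of $t$ independent, uniformly bounded terms. Its mean is $\sum_iI_\rho(\mu_i)$. By Chebyshev's inequality, $\Lambda\le\sum_iI_\rho(\mu_i)+O(\sqrt t)$ on a subset of $S$ of $Q_\mu$-measure at least $c/2$. Summing $P=e^{-\Lambda}Q_\mu$ over this subset proves the first part.

For the second part, take expectations under $Q_\mu$. Let $W=\lambda\cdot(\xi-\mu)$, $\sigma^2=\mathbf E[W^2]$ and $K=4/(1-\rho^2)$. We may assume $\sigma>0$. We have
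$$\mathbf E[(\xi_i-\mu_i)^4]\le4(1-\mu_i^2)\le K(1-\mu_i^2)^2.$$
Since $K\ge3$, it follows that $\mathbf E[W^4]\le K\sigma^4$. Hölder's inequality then gives $\mathbf E|W|\ge\sigma/\sqrt K$. As $W$ has mean zero,
$$\mathbf E|W|=2\,\mathbf E[|W|\mathbf 1_{W<0}]\le2\sigma\sqrt{Q_\mu(W<0)}.$$
Thus $Q_\mu(W<0)\ge1/(4K)$. $\blacksquare_{\textit{Claim 5}}$

### 4.2 The Weak Learners' Analysis

Denote $e_t=\ln(1/\varepsilon_t)$. The next claim says that smoothness in the first $s$ rounds limits the accuracy in every later round.

**Claim 6** *Let $1\le t\le T$. Against either weak learner,*
$$e_t\le tI_\rho(0)+O(\sqrt T).\tag{4}$$
*Suppose also that $D_1,\dots,D_s$ are $k$-smooth, where $0\le s\le t$ and $1\le k\le m2^M$. Let $u,v\in[0,\rho]$. Against $WL_1$, every booster satisfies*
$$e_t\le\max\{(t-s)I_\rho(-v),\ \ln k+(t-s)I_\rho(v)\}+O(\sqrt T).\tag{5}$$
*Against $WL_2$, every voting booster satisfies*
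$$e_t\le\max\{sI_\rho(u)+(t-s)I_\rho(-uv),\ \ln k+(t-s)I_\rho(v)\}+O(\sqrt T).\tag{6}$$

**Proof of Claim 6** The points of depth $0$ and label $y$ have measure $\frac14$, and on them $(h_1,\dots,h_t)=y\xi$. For one of the two labels, the set $\{\xi:g_t(y\xi)=-y\}$ contains at least half of the cube. Claim 5 with $\mu=0$ gives (4). This is Freund's bound.

Now let $j=\lceil\log_2(k/m)\rceil\le M$. The points of depth $j$ with a given label have measure at least $m/(8k)$. Among the first $t$ rounds, they are hidden exactly in rounds $1,\dots,\tau$, for some $\tau\in[s,t]$. Write $\langle c,c'\rangle$ for the vector with $\tau$ entries $c$ followed by $t-\tau$ entries $c'$.

*Inequality (5).* Draw $z$ from $Q_{\langle\rho,-v\rangle}$. There are two cases.

1. Suppose $g_t(z)=-1$ with probability at least $\frac12$. Positive points of depth $0$ present $z=\xi$ to $g_t$. By Claim 5, $e_t\le(t-\tau)I_\rho(-v)+O(\sqrt T)$.
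2. Otherwise $g_t(z)=1$ with probability at least $\frac12$. Negative points of depth $j$ present $z=(\xi_1,\dots,\xi_\tau,-\xi_{\tau+1},\dots,-\xi_t)$. They are therefore misclassified for a set of $\xi$ of $Q_{\langle\rho,v\rangle}$-measure at least $\frac12$. By Claim 5, $e_t\le\ln k+(t-\tau)I_\rho(v)+O(\sqrt T)$.

Since $\tau\ge s$, (5) follows.

*Inequality (6).* Let $y=1$ if $\lambda_0>0$, and $y=-1$ otherwise. The vote errs on every point with label $y$ and $\sum_i\lambda_ifh_i\le0$. Observe that
$$\langle u,-uv\rangle+u\,\langle-1,v\rangle=0.$$
So one of the following holds for $\lambda=(\lambda_1,\dots,\lambda_t)$.

1. Suppose $\lambda\cdot\langle u,-uv\rangle\le0$. At depth $0$ we have $fh_i=\xi_i$. The two parts of Claim 5, with $\mu=\langle u,-uv\rangle$, give $e_t\le\tau I_\rho(u)+(t-\tau)I_\rho(-uv)+O(\sqrt T)$.
2. Suppose $\lambda\cdot\langle-1,v\rangle\le0$. At depth $j$ we have $fh_i=-1$ for $i\le\tau$, and $fh_i=\xi_i$ afterwards. Hence the vote errs on label $y$ whenever $\sum_{i>\tau}\lambda_i(\xi_i-v)\le0$. Claim 5, with $\mu=\langle\rho,v\rangle$, gives $e_t\le\ln k+(t-\tau)I_\rho(v)+O(\sqrt T)$.

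Both bounds are non-increasing in $\tau$, because $I_\rho(u)\le I_\rho(-uv)$. This proves (6). $\blacksquare_{\textit{Claim 6}}$

For an anytime booster, $k$ is itself bounded in terms of the accuracy reached before round $s$. We now feed this back into Claim 6. From here on, $I=I_{2\gamma}$.

**Proposition 7** *Suppose an anytime booster has rate $R$ and degree $a$. Let $0\le\delta<1/a$ and $u,v\in[0,2\gamma]$. Then*
$$R\le\max\left\{(1-\delta)I(-v),\ \frac{(1-\delta)I(v)}{1-a\delta}\right\}.\tag{7}$$
*If it is a voting booster, then also*
$$R\le\max\left\{\delta I(u)+(1-\delta)I(-uv),\ \frac{(1-\delta)I(v)}{1-a\delta}\right\}.\tag{8}$$

**Proof of Proposition 7** Both (5) and (6) have the form
$$e_t\le\max\{sA_0+(t-s)A,\ \ln k+(t-s)B\}+O(\sqrt T),$$
with $A_0,B\ge0$ and $A\ge I_\rho(0)$. Put $U=\delta A_0+(1-\delta)A$.

Fix $\eta>0$. For each horizon $T$, run the booster against the relevant weak learner, and define
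$$b=\limsup_{T\to\infty}\ \max_{1\le t\le T}\frac{e_t}{t+\eta T}.$$
By (4), $b$ is finite. Since the rate is $R$, some $t\le T$ has $e_t\ge(R-o(1))T$. Hence $b\ge R/(1+\eta)$.

For $t\le T$, let $t'=t+\eta T$ and $s=\lfloor\delta t'-\eta T\rfloor$. The error terms below are uniform in $t$.

If $s<0$, then $t<(1-\delta)t'$, and (4) gives $e_t\le Ut'+o(T)$.

Otherwise $0\le s\le\min\{t,\delta t'\}$ and $t-s=(1-\delta)t'+O(1)$. By the definition of $b$, every $i\le s$ has $e_i\le b\delta t'+o(T)$. The degree is $a$ and $\ln n=O(\log T)$, so $D_1,\dots,D_s$ are $k$-smooth with
$$\ln k=ab\delta t'+o(T).$$
In particular $k\le m2^M$ for large $T$. Claim 6 now gives
$$e_t\le t'\max\{U,\ a\delta b+(1-\delta)B\}+o(T).$$

Together, the two cases show that $b\le\max\{U,\ a\delta b+(1-\delta)B\}$. As $b$ is finite and $a\delta<1$,
$$\frac R{1+\eta}\le b\le\max\left\{U,\ \frac{(1-\delta)B}{1-a\delta}\right\}.$$
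Let $\eta\to0$, and then let $\rho$ decrease to $2\gamma$. $\blacksquare_{\textit{Proposition 7}}$

The proof uses only one run for each horizon. It therefore also applies to randomized boosters that meet both guarantees, in all rounds, with positive probability.

**Theorem 8** *For every $\gamma\in(0,\frac12)$ and $a>1$, the largest rate of an anytime booster of degree $a$ is $\psi_\gamma(\max\{1/a,1/2\})$. In particular, rate $R_0$ is attainable if and only if $a\ge2$.*

**Proof of Theorem 8** Corollary 3 attains this rate; for $a>2$, use the booster of degree $2$.

For the converse, direct computation gives, for every real $y$,
$$I(\tanh y)=R_0+(y-\alpha)\tanh y-\ln\cosh y.\tag{9}$$
Taking $\delta=v=0$ in (7) gives $R\le I(0)=R_0$. This settles the case $a\ge2$.

For $1<a<2$, put $\theta=1/a$ and $v=\tanh((2\theta-1)\alpha)\in(0,2\gamma)$. Let $A=I(-v)$ and $B=I(v)$, so that $0<B<A$. By (9) and (1),
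$$(1-\theta)A+\theta B=R_0-\ln\cosh((2\theta-1)\alpha)=\psi_\gamma(\theta).$$
Choose $\delta=\theta(1-B/A)$. Then $1-a\delta=B/A$, and both terms in (7) equal
$$(1-\delta)A=(1-\theta)A+\theta B=\psi_\gamma(\theta).$$
$\blacksquare_{\textit{Theorem 8}}$

## 5. The Case of Weighted Majority Votes

*ClipBoost* limits the influence that early hypotheses can have on a point. A vote cannot do this separately for each point. If it gives weight to the early rounds, it pays for that weight in full on the small set where $WL_2$ was always wrong.

### 5.1 *AdaBoost* Is as Smooth as Possible

**Theorem 9** *For every $\gamma\in(0,\frac12)$, AdaBoost has rate $R_0$ and degree $a^*(\gamma)$. For every $1<a<a^*(\gamma)$ there is $c>0$ such that every anytime voting booster of degree $a$ has rate at most $R_0-c$.*

**Proof of Theorem 9** Let *AdaBoost* use the steps $\alpha_i=\operatorname{artanh}(2\gamma_i)$, where $\gamma_i\in[\gamma,\frac12)$ is at most the advantage of $h_i$. Then $D_{t+1}\propto wD$ with $w=\exp(-f\sum_{i\le t}\alpha_ih_i)$. Applying (3) with $\gamma_i$ in round $i$ gives
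$$\varepsilon_t\le\mathbf E[w]\le\exp\Big(-\sum_i\ln\cosh\alpha_i\Big)\le e^{-R_0t}.$$
The function $\ln\cosh$ is convex and vanishes at $0$, and $\alpha_i\ge\alpha$. Hence $\alpha_i\le(\alpha/R_0)\ln\cosh\alpha_i$, and so
$$w\le\exp\Big(\sum_i\alpha_i\Big)\le\varepsilon_t^{-\alpha/R_0}.$$
Dividing by $\mathbf E[w]\ge\varepsilon_t$ shows that $D_{t+1}$ is $\varepsilon_t^{-a^*(\gamma)}$-smooth.

For the lower bound, apply (8) with $v=\delta$. By (9), $I(v)=R_0-\alpha v+O(v^2)$. The second term of (8) is therefore
$$\frac{(1-\delta)I(\delta)}{1-a\delta}=R_0-(a^*(\gamma)-a)R_0\,\delta+O(\delta^2).$$
Fix $\delta\in(0,\min\{2\gamma,1/a\})$ so small that this is less than $R_0$. The first term is
$$\delta I(u)+(1-\delta)I(-u\delta)=R_0-\alpha\delta^2u+O(u^2),$$
which is less than $R_0$ for small $u>0$. Both choices depend only on $a$ and $\gamma$. $\blacksquare_{\textit{Theorem 9}}$

In particular, $a^*(\gamma)$ is the least degree of *AdaBoost*. This makes Claim 6 of Bshouty and Gavinsky (2002) exact in the exponent, and extends it to every equally fast anytime voting booster.

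### 5.2 Votes of a Prescribed Degree

**Theorem 10** *For every $\gamma\in(0,\frac12)$ and $a>1$, there is an anytime voting booster of degree $a$ and rate $(1-1/a)R_0$. No anytime voting booster of degree $a$ has rate above $(1-1/a)I(-4\gamma^2)$. As $\gamma\to0$, we have $I(-4\gamma^2)=(1+O(\gamma))R_0$.*

**Proof of Theorem 10** For the upper bound on the rate, take $u=v=2\gamma$ in (8) and let $\delta$ increase to $1/a$. By (9), $I(-4\gamma^2)=R_0+4\alpha\gamma^2+O(\gamma^4)$, which gives the last statement.

The booster caps its weights and refreshes them additively, in the manner of Herbster and Warmuth (1998). Let $\sigma=(a-1)R_0$ and $w_0\equiv1$. It presents $D_t\propto w_{t-1}D$ and sets
$$w_t=\min\left\{e^{\sigma t},\ 1+w_{t-1}e^{R_0-\alpha fh_t}\right\},\qquad H_t=\operatorname{sign}\Big(\sum_{t/a<i\le t}h_i\Big).$$
By (3), $\mathbf E[w_t]\le t+1$. Since $1\le w_t\le e^{\sigma t}$, the distribution $D_{t+1}$ is $e^{\sigma t}$-smooth.

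Suppose $H_t$ errs at $x$. If $w_i(x)=e^{\sigma i}$ for some $i\in(t/a,t]$, then $w_i(x)\ge e^{\sigma t/a}$. Otherwise the cap is inactive in all these rounds, and
$$w_t(x)\ge\prod_{t/a<i\le t}e^{R_0-\alpha f(x)h_i(x)}\ge e^{R_0(1-1/a)t}=e^{\sigma t/a}.$$
Markov's inequality and a union bound over $i$ give $\varepsilon_t\le t(t+1)e^{-\sigma t/a}$. Hence the rate is $\sigma/a=(1-1/a)R_0$, and $e^{\sigma t}=O(\varepsilon_t^{-a-\eta})$ for every $\eta>0$. $\blacksquare_{\textit{Theorem 10}}$

## 6. Anytime Boosting versus Smoothness, or What Does Knowing $\varepsilon$ Buy?

The anytime requirement is essential in Theorems 8–10. Given $\varepsilon\in(0,1)$, the projection booster of Kale (2007) and Barak, Hardt and Kale (2009) reaches that error at *AdaBoost*'s speed, with a plain majority vote and smoothness $1/\varepsilon$. We recall their argument in order to display its constant.

Start with $w_0\equiv1$ and present $D_t=w_{t-1}D$. Put $\tilde w_t=w_{t-1}e^{R_0-\alpha fh_t}$, so that $\mathbf E[\tilde w_t]\le1$. Let $w_t=\min\{1/\varepsilon,c_t\tilde w_t\}$, where $c_t$ is chosen to make $\mathbf E[w_t]=1$.

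Suppose the majority of $h_1,\dots,h_T$ errs on a set $S$ with $D(S)\ge\varepsilon$, and let $\nu=\mathbf 1_S/D(S)$. The function $\ln(w_t/\tilde w_t)$ is at most $\ln c_t$, and it is smaller only where $w_t=1/\varepsilon\ge\nu$. Hence
$$\mathbf E[\nu\ln(w_t/\tilde w_t)]\ge\mathbf E[w_t\ln(w_t/\tilde w_t)]\ge0.$$
Summing over $t$ gives $TR_0\le\mathbf E[\nu\ln w_T]\le\ln(1/\varepsilon)$. So the error is below $\varepsilon$ once $T>\ln(1/\varepsilon)/R_0$.

Thus *AdaBoost*'s exponent can be had with smoothness $\varepsilon^{-1}$ when $\varepsilon$ is known. When it is not, the price is $\varepsilon^{-2}$ for a general combining rule and $\varepsilon^{-a^*(\gamma)}$ for a vote. For votes of degree below $a^*(\gamma)$, we have determined the best rate only up to a factor $1+O(\gamma)$; its exact value remains open.

## References

N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *Proceedings of STOC*, 2021.

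B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *Proceedings of SODA*, 2009.

G. Blanc, A. Hayderi, C. Koch and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. arXiv:2409.11597, 2024.

J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. *Proceedings of NIPS*, 2007.

N. H. Bshouty and D. Gavinsky. On boosting with polynomially bounded distributions. *Journal of Machine Learning Research 3, pp. 483–506*, 2002.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics 23*, 1952.

C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. *Proceedings of COLT*, 2000.

V. Feldman. Distribution-specific agnostic boosting. *Proceedings of Innovations in Computer Science*, 2010.

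Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation 121(2)*, 1995.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences 55(1)*, 1997.

D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research 4*, 2003.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning 32*, 1998.

J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences 55(3)*, 1997.

S. Kale. Boosting and hard-core set constructions: A simplified approach. *ECCC Report TR07-131*, 2007.

A. R. Klivans and R. A. Servedio. Boosting and hard-core sets. *Proceedings of FOCS*, 1999.

T. Naghibi and B. Pfister. A boosting framework on grounds of online learning. arXiv:1409.7202, 2014.

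E. S. Page. Continuous inspection schemes. *Biometrika 41*, 1954.

R. E. Schapire. The strength of weak learnability. *Machine Learning 5(2)*, 1990.
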